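# Inference on LATEs when the first stage is undetectable

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the direction of monotonicity may differ between covariate groups, an instrumental variables estimator has to learn that direction in every group. Saturated jackknife estimators learn it from the treatments of the other group members. With $G$ small groups, they need a share of compliers and defiers of larger order than $G^{-1/4}$. This paper shows that the other members' outcomes also reveal the direction, and can be used without creating negative weights. We derive the local minimax rate for estimating a convex average of local average treatment effects (LATEs). Depending on the outcome distributions, the critical share lies between $G^{-1/4}$ and $G^{-1/3}$, and both ends occur. A feasible estimator attains the rate when a common function of the outcome is informative across groups. Effects can then be estimated consistently, with valid confidence sets, even if no test based on the treatment data can detect that the instrument is relevant.

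## 1 Introduction

A binary instrument that is valid conditional on covariates identifies one LATE for each covariate group (Imbens and Angrist, 1994). Saturating the first stage combines these LATEs with nonnegative weights (Angrist and Imbens, 1995). This holds under weak monotonicity, where the instrument may encourage treatment in some groups and discourage it in others (Słoczyński, 2020). Boot and Nibbering (2024) make this approach operational for many small groups. Their saturated instrumental variables estimator (SIVE) is consistent if the concentration parameter grows faster than $\sqrt G$. Citing the impossibility theorem of Mikusheva and Sun (2022), they describe this condition as the weakest possible.

This paper asks whether the first stage is in fact what limits causal inference in this model. The impossibility theorem concerns a linear model with Gaussian errors. In the LATE model, the instrument instead moves a small set of *switchers*, the compliers or defiers, from one treatment state to the other. If their outcomes are distinctive, observing such an outcome in one instrument arm indicates the direction of the group. The outcomes of other individuals are independent of one's own error, so they can enter a jackknife instrument.

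Using outcomes in the first stage is known to endanger the causal interpretation. Limited information maximum likelihood (LIML) uses them linearly, and its estimand can lie outside the range of the LATEs (Kolesár, 2013). Methods that allow for heterogeneous effects therefore build the instrument from the treatment alone (Evdokimov and Kolesár, 2018; Boot and Nibbering, 2024; Yap, 2025). The strongest optimality result we know of is due to Yap (2025). His score test is asymptotically uniformly most powerful unbiased among tests based on three jackknife quadratic forms in the outcome and the treatment.

We first characterize the functions of outcome and treatment that can replace the treatment in the SIVE instrument while keeping the weights nonnegative. We then show that the local minimax squared error for a convex average of LATEs is of order $\min(1,1/\mathcal I)$, where

$$\mathcal I=\sum_{g}n_g\pi_g^2\min(1,n_gd_g).$$

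Here $n_g$ is the group size, $\pi_g$ is the first stage, and $d_g\in[\pi_g^2,|\pi_g|]$ is a squared distance between the joint distributions of outcome and treatment in the two arms. The familiar condition corresponds to the smallest value of $d_g$. At the largest value, the critical first stage in small groups falls from $G^{-1/4}$ to $G^{-1/3}$. In between, confidence intervals for the Angrist–Imbens average cannot shrink, so the gain requires different weights.

For groups of bounded size, we give a procedure that selects the function from the data. Its confidence sets are valid under arbitrary effect heterogeneity and identification strength. It attains the rate $\mathcal I^{-1/2}$, with no logarithmic loss, when one function is informative across groups. In a benchmark model it also attains the exact power bound over all tests. In a Roy-type example it is consistent where the three quadratic forms above carry no asymptotic signal.

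Several ingredients come from earlier work. The jackknife matrix is due to Chao, Swanson and Woutersen (2023), with the closed form of Boot and Nibbering (2024). The sign restrictions we exploit are those of Balke and Pearl (1997), Imbens and Rubin (1997) and Kitagawa (2015). Our selection rule combines the jackknifed variance ratio of Hausman et al. (2012) with the idea of optimal transformations in Breiman and Friedman (1985). The lower bounds use mixtures over random signs, as in Ingster and Suslina (2003).

A related literature extracts more information in other ways. Sølvsten (2020) improves the variance of LIML through nonlinear transformations in a constant-effects model. Dahl, Huber and Mellace (2023) separate compliers from defiers using estimated outcome densities. Carr (2026) estimates the direction of monotonicity from a single-index model for treatment. We are not aware of earlier work showing that outcomes change the consistency threshold under weak monotonicity.

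Section 2 sets up the model and Section 3 states the results. Section 4 works out two examples and Section 5 concludes. All proofs are in the appendix.

## 2 LATEs in many covariate groups

Individual $i$ has an outcome $Y_i\in[0,1]$, a binary treatment $T_i$ and a binary instrument $Q_i$. Write $O_i=(Y_i,T_i)$. Group $g=1,\dots,G$ contains $m_{q,g}$ individuals with $Q_i=q$. Let $n_g=m_{1,g}+m_{0,g}$ and $N_g=m_{1,g}m_{0,g}/n_g$. We condition on the instruments and group memberships. For a signed measure $\mu$, we write $\mu(f)=\int f\,d\mu$, and $|\mu|$ is its total variation measure.

**Assumption 1.** Each $m_{q,g}\ge2$. The $O_i$ are independent, with law $F_{q,g}$ in arm $q$ of group $g$, and

$$\Delta_g:=F_{1,g}-F_{0,g}=\pi_g(\nu_{1,g}-\nu_{0,g}),\tag{1}$$

where $\nu_{t,g}$ is a probability measure on $[0,1]\times\{t\}$. At least one $\pi_g$ is nonzero.

Equation (1) is the observable content of independence, exclusion and weak monotonicity. The share of switchers is $|\pi_g|$, and $\nu_{t,g}$ is their law of $(Y(t),t)$. Conversely, any laws satisfying (1) arise from a LATE model: assign the common part $B_g=\min(F_{1,g},F_{0,g})$ to always-takers and never-takers. The LATE of a group with $\pi_g\neq0$ is $\tau_g=\nu_{1,g}(Y)-\nu_{0,g}(Y)$. We call $\mathbf F=(F_{q,g})$ a population, and write $\mathcal T(\mathbf F)$ for the convex hull of its LATEs.

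The SIVE matrix $A_g$ of group $g$ has a zero diagonal. For $i\ne j$, its entry is $N_g/\{m_{q,g}(m_{q,g}-1)\}$ if both individuals are in arm $q$, and $-1/n_g$ otherwise. Its rows sum to zero. For functions $f$ and $u$, define

$$U_g(f,u)=\sum_{i,j\in g}A_{g,ij}f(O_i)u(O_j),\qquad\text{so that}\qquad \mathbb E\,U_g(f,u)=N_g\Delta_g(f)\Delta_g(u).\tag{2}$$

SIVE equals $\sum_gU_g(T,Y)/\sum_gU_g(T,T)$. It targets the Angrist–Imbens average, which weights $\tau_g$ by $N_g\pi_g^2$.

## 3 Outcome-assisted instrumental variable estimation

### 3.1 A causal estimand

Replace the treatment in the instrument by a bounded function $h_g(Y,T)$. By (2), the estimator and its estimand are

$$\hat\beta(h)=\frac{\sum_gU_g(h_g,Y)}{\sum_gU_g(h_g,T)},\qquad \beta(h)=\frac{\sum_gw_g\tau_g}{\sum_gw_g},\qquad w_g=N_g\pi_g\Delta_g(h_g).\tag{3}$$

The Angrist–Imbens average is $\beta(T)$. Call $h$ *aligned* if $h(y,1)\ge0\ge h(y,0)$ for all $y$.

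**Lemma 1.** *Let Assumption 1 hold.*

*(i) If each $h_g$ is aligned, then $w_g=N_g|\pi_g|\,|\Delta_g|(|h_g|)\ge0$.*

*(ii) Let $G\ge2$. If a common function $h$ gives $\beta(h)\in\mathcal T(\mathbf F)$ in every population with $\sum_gw_g\neq0$, then $h$ is aligned up to its sign and an additive constant.*

*(iii) For any bounded $f$ and constant $a$, the aligned function $h=(2t-1)|f-a|$ satisfies $|\Delta_g(h)|\ge|\Delta_g(f)|$ in every group.*

Appendix B.1 gives the proof. By (i) and (ii), alignment is exactly what a causal interpretation requires. Part (iii) shows that it costs no strength. Taking $a$ to be the pooled mean of $f$ gives an aligned function whose pooled variance is no larger, and whose response to the instrument is no smaller in any group.

Like the Angrist–Imbens weights, the weights in (3) are population quantities. They differ in that they also depend on the switchers' outcome distributions.

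### 3.2 Identification strength

Let $H_g=F_{1,g}+F_{0,g}$, and define

$$d_g=\frac12\int\Big(\frac{d\Delta_g}{dH_g}\Big)^2dH_g,\qquad \mathcal I(\mathbf F)=\sum_gn_g\pi_g^2\min(1,n_gd_g).\tag{4}$$

The measure $|\Delta_g|$ has mass $2|\pi_g|$ and is dominated by $H_g$, which has mass 2. Together with the Cauchy–Schwarz inequality, this gives

$$\pi_g^2\le d_g\le|\pi_g|.\tag{5}$$

We measure the difficulty of estimation near a given population. Let $\mathcal N(\mathbf F)$ contain the populations $\mathbf F'$ for which, in every group,

$$H'_g=H_g,\qquad |\Delta'_g|\ge|\Delta_g|,\qquad|\pi'_g|\le2|\pi_g|,\qquad d'_g\le4d_g.$$

In this neighborhood the direction of each group is unknown. Some always-takers and never-takers may also be replaced by additional switchers with unknown effects. The strength $\mathcal I$ changes by at most a factor 16. The local minimax risk, with the infimum taken over all estimators, is

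$$\mathcal R(\mathbf F)=\inf_{\hat b}\sup_{\mathbf F'\in\mathcal N(\mathbf F)}\mathbb E_{\mathbf F'}\big[\operatorname{dist}(\hat b,\mathcal T(\mathbf F'))^2\big].$$

A lower bound on $\mathcal R$ applies to every convex average of LATEs at once. Throughout, $\gamma>0$ is a fixed constant.

**Assumption 2.** $m_{q,g}\ge\gamma n_g$ for all $q$ and $g$.

**Assumption 3.** All LATEs in $\mathbf F$ equal $\beta$. For each $g$ there is a $y_g$ with $B_g(T=1,\,Y\ge y_g+\beta+\gamma)\ge\gamma$ and $B_g(T=0,\,Y\le y_g)\ge\gamma$.

Assumption 3 is used only for lower bounds. Its second part says that the outcome distributions leave room for additional switchers whose effect exceeds $\beta$.

**Theorem 1.** *Let Assumption 1 hold. There are constants $c,C>0$, depending only on $\gamma$, with the following properties.*

*(i) Under Assumption 2, there are aligned functions $h_g$ such that $\hat\beta(h)$, truncated to $[-1,1]$, has mean squared error for $\beta(h)$ at most $C\min\{1,1/\mathcal I(\mathbf F)\}$ throughout $\mathcal N(\mathbf F)$.*

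*(ii) Under Assumption 3, $\mathcal R(\mathbf F)\ge c\min\{1,1/\mathcal I(\mathbf F)\}$.*

*Under both assumptions, $\mathcal R\to0$ if and only if $\mathcal I\to\infty$.*

Appendix B.2 gives the proof. The theorem is nonasymptotic, and the groups may differ freely in size and distribution. In (4), the factor $n_g\pi_g^2$ is the usual strength of a group whose direction is known. The factor $\min(1,n_gd_g)$ measures how well the group's data reveal that direction.

To interpret the result, suppose that $n_g=k$ and $|\pi_g|=\pi$, and let $n=Gk$. If $d_g\asymp\pi^2$, then $\mathcal I\to\infty$ is equivalent to $n\pi^2/\sqrt G\to\infty$, the condition of Boot and Nibbering (2024). If $d_g\asymp\pi$, then $\mathcal I\asymp n\pi^2\min(1,k\pi)$. One expected switcher per group then suffices for the usual rate $(n\pi^2)^{-1/2}$. For bounded $k$, (5) gives

$$G\pi^4\lesssim\mathcal I\lesssim G\pi^3 .$$

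The next result shows that the familiar threshold does bind for the Angrist–Imbens average, however informative the outcomes are.

**Theorem 2.** *Let Assumptions 1 and 3 hold, with $n_g$ bounded, $|\pi_g|=\pi$, $G\pi^2\to\infty$ and $G\pi^4\to0$. Generate the data after interchanging $F_{1,g}$ and $F_{0,g}$ with probability $1/2$, independently across groups. There is a $c>0$ such that any interval with uniform asymptotic coverage $1-\alpha$ for $\beta(T)$ under Assumption 1 has length at least $c$ with probability at least $1-2\alpha-o(1)$.*

Appendix B.3 gives the proof. The reason is that an undetectably small fraction of groups with strong first stages can carry a fixed share of the Angrist–Imbens weights.

### 3.3 Inference on the estimand

The functions in Theorem 1 depend on $\mathbf F$. To choose one from the data, fix a finite or countable list $h_1,h_2,\dots$ of aligned functions with $|h_j|\le1$. Step functions ordered by their complexity are one choice. Use the first $G_0\le G/2$ groups as a pilot sample, and set $\eta_j=(1+\log j)/\sqrt{G_0}$. Let $\hat\jmath$ maximize $\hat R_j-2\eta_j$, where

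$$\hat R_j=\frac{G_0^{-1}\sum_{g\le G_0}U_g(h_j,h_j)}{G_0^{-1}\sum_{g\le G_0}\sum_{i\in g}h_j(O_i)^2+\eta_j}.\tag{6}$$

A maximizer exists because $\hat R_j$ is bounded and $\eta_j$ diverges in $j$. The rule picks the function that responds most strongly to the instrument.

Set $\hat h=h_{\hat\jmath}+G^{-1/3}T$, where the second term prevents degeneracy. Define $\hat\beta(\hat h)$ and $\beta(\hat h)$ by (3), summing over $g>G_0$ only. To test a value $b$, use

$$t(b)=\frac{\sum_{g>G_0}U_g(\hat h,Y-bT)}{\{\sum_{g>G_0}U_g(\hat h,Y-bT)^2\}^{1/2}}.\tag{7}$$

**Assumption 4.** $n_g\le\bar n$, and the covariance matrix of $(Y,T)$ under each $F_{q,g}$ has smallest eigenvalue at least $\gamma$.

**Theorem 3.** *Let $\alpha<1/2$ and $G\to\infty$. The following hold uniformly over populations that satisfy Assumptions 1 and 4 and have $\pi_g\ne0$ for some $g>G_0$.*

*(i) $\beta(\hat h)$ is a convex average of LATEs, and $\{b:|t(b)|\le z_{1-\alpha/2}\}$ contains it with probability at least $1-\alpha-o(1)$.*

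*(ii) If all LATEs are at most $b\in[-1,1]$, then $\mathbb P\{t(b)>z_{1-\alpha}\}\le\alpha+o(1)$.*

Appendix C.1 gives the proof. Validity requires neither a minimal identification strength nor a good choice of $\hat h$.

### 3.4 Large sample theory

For the pilot to be useful, it has to resemble the remaining groups. We therefore let the groups be random draws.

**Assumption 5.** The tuples $(m_{1,g},m_{0,g},F_{1,g},F_{0,g})$ are i.i.d., from a distribution that may depend on $G$. Given these tuples, Assumption 1 holds and $n_g\le\bar n$. Let $F$ be the pooled law, $F(f)=\mathbb E\sum_{i\in g}f(O_i)/\mathbb En_g$. For a constant $K$ and positive sequences $\pi$ and $d$,

$$\pi/K\le|\pi_g|\le K\pi,\qquad d_g\le Kd,\qquad F_{q,g}\le KF.$$

The groups may differ in their sizes, LATEs, treatment rates and outcome distributions. Write $\|f\|^2=F(f^2)$.

**Theorem 4.** *Let Assumption 5 hold and $G\pi^2d\to\infty$. Suppose that for some sequence of indices $j$,*

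$$\mathbb E\,\Delta_g(h_j)^2\ge d\|h_j\|^2/K,\qquad \eta_j=o(\min\{d,\|h_j\|^2\}).\tag{8}$$

*Then $\hat\beta(\hat h)-\beta(\hat h)=O_p\{(G\pi^2d)^{-1/2}\}$.*

Appendix C.2 gives the proof. Because $\mathcal I\lesssim G\pi^2d$, this is the rate of Theorem 1. Condition (8) asks that one listed function of moderate complexity captures a fixed fraction of the distance between the arms. The researcher need not know which function does so.

The constant can be determined exactly in a benchmark model.

**Assumption 6.** All groups have the same fixed arm sizes, and $dF_{q,g}=(1+p_{q,g}\ell)\,dF$. Here $\ell\,dF=d\nu_1-d\nu_0$, with $\nu_t$ as in (1). The pairs $(p_{1,g},p_{0,g})$ are i.i.d. with mean zero, $|p_{1,g}-p_{0,g}|=\pi$ and $|p_{q,g}|\le\pi$. The objects $F$, $\ell$ and $\pi$ may depend on $G$, subject to $\pi\to0$ and $\pi\sup|\ell|\le3/4$. The covariance matrix of $(Y,T)$ under $F$ has smallest eigenvalue at least $2\gamma$.

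All LATEs then equal $\beta=F(\ell Y)$. Let $v=Y-\beta T-F(Y-\beta T)$, and define

$$\sigma^2=F(v^2),\qquad J=F(\ell^2),\qquad\kappa=\frac{N_g^2}{\operatorname{tr}(A_g^2)},\qquad I^*=\frac{G\kappa\pi^4J}{\sigma^2}.$$

Since $F(|\ell|)=2$, we have $4\le J\le3/(2\pi)$. In particular, $J$ may diverge.

**Theorem 5.** *Let Assumption 6 hold, with $I^*\to\infty$ and $G_0/G\to0$. Fix $r>0$ and let $b_G=\beta-r/\sqrt{I^*}$.*

*(i) Suppose that $F(h_j\ell)^2/(J\|h_j\|^2)\to1$ and $\eta_j=o(\min\{\pi^2J,\|h_j\|^2\})$ for some sequence of indices $j$. Then*

$$\sqrt{I^*}\,\{\hat\beta(\hat h)-\beta\}\to_dN(0,1),\qquad t(b_G)\to_dN(r,1).$$

*(ii) Suppose that $|\ell|\ge\gamma$. Consider any test of the hypothesis that all LATEs equal $b_G$, with asymptotic size at most $\alpha$ under Assumptions 1 and 4. There is a distribution of $(p_{1,g},p_{0,g})$, allowed by Assumption 6 and the same for all tests, under which its power is at most $\Phi(r-z_{1-\alpha})+o(1)$.*

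Appendix C.3 gives the proof. The one-sided test based on (7) thus has the largest possible worst-case local power, even among tests that assume a common LATE.

**Remark 1.** For a fixed function $f$, the calculation behind part (i) gives the asymptotic variance

$$\frac{\sigma^2\operatorname{Var}_F(f)+\operatorname{Cov}_F(f,v)^2}{G\kappa\pi^4F(f\ell)^2},$$

provided this tends to zero. The choice $f=T$ gives SIVE. The residual of $T$ on $v$ gives the familiar LIML-type variance. By the Cauchy–Schwarz inequality, both are at least $1/I^*$, and strictly larger unless $\ell$ is affine in $(y,t)$.

## 4 Examples

**Selection on outcomes.** Take groups of fixed and equal arm sizes, and let $\pi\to0$. Let $V_i$ be uniform on $[0,1]$ and

$$T_i=1\{V_i\le\tfrac12+s_g(Q_i-\tfrac12)\pi\},$$

where the $s_g$ are independent fair signs. A random quarter of the individuals has $Y_i(1)=1-V_i$. As in a Roy model, they take treatment when the treated outcome exceeds a threshold that the instrument shifts. For the others, $Y_i(1)$ is an independent uniform variable, and so is $Y_i(0)$ for everyone.

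Let $W=[\frac{1-\pi}2,\frac{1+\pi}2]$. On $T=1$, the pooled law $F$ has density $3/8$ below $W$, $1/2$ on $W$, and $5/8$ above $W$. The density of $\nu_1$ is $3/4+1_W/(4\pi)$. Hence $\ell(\cdot,1)$ equals $2$, $3/2+1/(2\pi)$ and $6/5$ on these three sets, and $\ell(\cdot,0)=-2$. This gives

$$J\sim\frac1{8\pi},\qquad d_g=\frac{\pi^2J}4\sim\frac{\pi}{32},\qquad \mathcal I\asymp I^*\asymp G\pi^3 .$$

Assumptions 1 to 6 hold for a small $\gamma$ and large $G$, with $\beta=0$ and $y_g=1/2$. By Theorem 1, locally uniform consistency requires $G\pi^3\to\infty$.

This condition also suffices for the feasible estimator. List the functions $t\,1\{a\le y\le b\}$ with dyadic endpoints in order of their denominators, and take $G_0=\lfloor G^{3/4}\rfloor$. An interval whose endpoints are within $1/G$ of those of $W$ has $\log j=O(\log G)$, $\|h_j\|^2\sim\pi/2$ and $F(h_j\ell)\to1/4$. Moreover, $\eta_j=O(G^{-3/8}\log G)=o(\pi)$. Theorem 5 therefore applies, although the procedure knows neither $\pi$ nor $W$.

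Now let $G^{-1/3}\ll\pi\ll G^{-1/4}$. The treatment vector of a group has density $1+O(\pi^2)$ relative to independent fair coins. The total Kullback–Leibler divergence from a model with an irrelevant instrument is then $O(G\pi^4)\to0$. No test based on treatments, instruments and covariates can detect a first stage. The quadratic forms $\sum_gU_g(f,u)$ with $f,u\in\{Y,T\}$ have means $O(G\pi^2)$, which are negligible relative to their standard deviations of order $\sqrt G$. Nevertheless, $\hat\beta(\hat h)$ is consistent and asymptotically normal.

**A binary outcome.** With a fixed discrete outcome distribution, the gain is a constant factor. Under $F$, let $T$ and $Y$ be independent binary variables with means $1/2$ and $1/10$. Let both potential outcomes have mean $1/2$ among switchers. Then $J=100/9$, whereas $1/\operatorname{Var}_F(T)=4$ and $\operatorname{Cov}_F(T,v)=0$. By Remark 1, the asymptotic standard error is $3/5$ of that of SIVE and of the LIML-type estimator.

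## 5 Conclusion

Under weak monotonicity, identification strength depends on how many individuals switch and on how well the data reveal the direction in which they switch. The first stage measures the former but only bounds the latter from below. Using outcomes to learn the direction can lower the critical switcher share in small groups from $G^{-1/4}$ to $G^{-1/3}$. The price is a different convex average of LATEs, and Theorem 2 shows that the Angrist–Imbens average cannot be retained.

The results assume bounded outcomes. The feasible procedure is analyzed only for bounded group sizes, and its exact efficiency only in the benchmark model. We have not studied its finite-sample performance.

## Appendix A: Notation and moments

The constants $c$ and $C$ may change between occurrences. In calculations for a single group we drop the index $g$, so that $n$ denotes the group size. Let $\mathbb V(f)=\max_q\operatorname{Var}_{F_q}(f)$.

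**Lemma 2.** *For bounded $f$ and $u$,*

$$\tfrac12\min_q\{\operatorname{Var}_{F_q}(f)\operatorname{Var}_{F_q}(u)\}\le\operatorname{Var}U(f,u)\le2N\{\Delta(f)^2\mathbb V(u)+\Delta(u)^2\mathbb V(f)\}+4\mathbb V(f)\mathbb V(u).$$

*Proof.* Let $\tilde f_i$ and $\tilde u_i$ be the centered variables. Let $e_i=N/m_1$ in arm 1 and $e_i=-N/m_0$ in arm 0. Then

$$U(f,u)-\mathbb EU(f,u)=\sum_ie_i\{\Delta(f)\tilde u_i+\Delta(u)\tilde f_i\}+\sum_{i<j}A_{ij}(\tilde f_i\tilde u_j+\tilde f_j\tilde u_i),$$

and all summands are uncorrelated. Since $N/m_1+N/m_0=1$, we have $\sum_ie_i^2=N$ and

$$\operatorname{tr}(A^2)=N^2\Big\{\frac1{m_1(m_1-1)}+\frac1{m_0(m_0-1)}+\frac2{m_1m_0}\Big\}\le2.\tag{9}$$

This gives the upper bound. For the lower bound, keep only the pairs within an arm. Arm $q$ contributes at least $(N/m_q)^2\operatorname{Var}_{F_q}(f)\operatorname{Var}_{F_q}(u)$, and $\sum_q(N/m_q)^2\ge1/2$. ∎

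## Appendix B: Proofs for the estimand and identification strength

### B.1 Proof of Lemma 1

For aligned $h$, (1) gives $\Delta(h)=\operatorname{sign}(\pi)|\Delta|(|h|)$, which proves (i). Part (iii) follows from $|\Delta(f)|=|\Delta(f-a)|\le|\Delta|(|f-a|)$.

For (ii), suppose that $h(y,1)-h(y',0)$ takes both signs. Give two groups switchers whose potential outcomes are concentrated at such pairs $(y,y')$, and set $\pi_g=0$ elsewhere. Then $w_1w_2<0$. Moving a small mass in one switcher distribution ensures $\tau_1\ne\tau_2$ without changing these signs. Choosing $\pi_1,\pi_2$ such that $w_1+w_2\ne0$ puts $\beta(h)$ outside the interval between $\tau_1$ and $\tau_2$.

The difference therefore has one sign. After possibly negating $h$, we have $\inf_yh(y,1)\ge\sup_yh(y,0)$. Subtracting a constant between these two values makes $h$ aligned. ∎

### B.2 Proof of Theorem 1

**Upper bound.** In each group, set

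$$\psi=(2t-1)\Big|\frac{d\Delta}{dH}\Big|,\qquad h=\frac{n|\pi|}{1+nd}\,\psi,\qquad I_g=\frac{n^2\pi^2d}{1+nd}.$$

Then $\sum_gI_g\ge\mathcal I/2$. Fix $\mathbf F'\in\mathcal N(\mathbf F)$. Because $H'=H$, we have $\mathbb V(\psi)\le H(\psi^2)=2d$ under $\mathbf F'$. Alignment and the Cauchy–Schwarz inequality give

$$2d=|\Delta|(|\psi|)\le|\Delta'(\psi)|\le(2d\cdot2d')^{1/2}\le4d.$$

Since $N\ge\gamma n/2$, the weights under $\mathbf F'$ satisfy $w_g\ge\gamma I_g$.

Let $u=T$ or $u=Y-\beta(h)T$. Then $\mathbb V(u)\le1$ and $\Delta'(u)^2\le16\pi^2\le16d$. Lemma 2 gives $\operatorname{Var}U(\psi,u)\le Cd(1+nd)$, and hence $\operatorname{Var}U(h,u)\le CI_g$.

Let $D=\sum_gU_g(h_g,T)$, which has mean $w=\sum_gw_g$. Let $S=\sum_gU_g(h_g,Y-\beta(h)T)$, which has mean zero. The error of the truncated estimator is at most $2|S|/w$ if $D\ge w/2$. Otherwise it is at most 2, where we set the estimator to zero if $D=0$. By Chebyshev's inequality, the mean squared error is at most

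$$\{4\operatorname{Var}(S)+16\operatorname{Var}(D)\}/w^2\le C/\mathcal I.$$

It is also at most 4.

**Lower bound.** *Step 1: adding switchers.* Assumption 3 implies $\gamma\le1/2$. Let $\mu_1$ and $\mu_0$ be the normalized restrictions of $B$ to the treated and untreated sets in that assumption. Then $B\ge\gamma(\mu_1+\mu_0)$ and $\xi:=\mu_1(Y)-\mu_0(Y)-\beta\ge\gamma$. The two arm laws are $F^+=B+|\pi|\nu_1$ and $F^-=B+|\pi|\nu_0$, in some order. For $0\le\delta\le\gamma^2/2$, put

$$F^\pm_\delta=F^\pm\pm\frac{\gamma\epsilon}2(\mu_1-\mu_0),\qquad\epsilon=\frac{\delta|\pi|}{\gamma(\xi-\delta)}\le\frac{2\delta|\pi|}{\gamma^2}\le|\pi|.$$

These are probability measures with sum $H$. Their difference is $|\pi|(\nu_1-\nu_0)+\gamma\epsilon(\mu_1-\mu_0)$. It satisfies (1), with switcher share $|\pi|+\gamma\epsilon\le2|\pi|$ and LATE $\beta+\delta$.

Because $H\ge2\gamma(\mu_1+\mu_0)$, the density of the added term has $L^2(H)$ norm at most $\sqrt\gamma\,\epsilon\le\sqrt{2d}$. Hence $d'\le4d$. Assigning $F_\delta^\pm$ to the arms in either order, in each group, thus gives a member of $\mathcal N(\mathbf F)$. Let $P_\delta$ be the law of the data when the orders are set by independent fair signs $s_g$.

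*Step 2: what the data reveal about the direction.* Let $M=(\mu_1+\mu_0)/2$, and write

$$F_\delta^\pm=(1-\gamma)R^\pm+\gamma\{1\pm\epsilon(2t-1)\}M,\qquad R^\pm=\frac{F^\pm-\gamma M}{1-\gamma}.$$

Reveal which mixture component generated each observation. This can only increase the Kullback–Leibler divergence. Let $\mathcal D$ consist of these labels and the observations drawn from $R^\pm$. The joint law of $(s,\mathcal D)$ does not depend on $\delta$.

Since $F^\pm-\gamma M\ge F^\pm/2$,

$$\int(\sqrt{dR^+}-\sqrt{dR^-})^2\le\int\frac{(dR^+-dR^-)^2}{dR^++dR^-}\le8d.$$

Let $\Lambda_\pm$ be the law of $\mathcal D$ given $s=\pm1$, and let $\bar s=\mathbb E[s\mid\mathcal D]$. The squared Hellinger distance is subadditive over independent observations, so

$$\mathbb E\bar s^2=\frac12\int\frac{(d\Lambda_+-d\Lambda_-)^2}{d\Lambda_++d\Lambda_-}\le\int(\sqrt{d\Lambda_+}-\sqrt{d\Lambda_-})^2\le8nd.\tag{10}$$

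*Step 3: what the data reveal about $\delta$.* Given $\mathcal D$, suppose that $k\le n$ observations remain. Their law is $M^{\otimes k}$ when $\delta=0$. Let $s,s'$ be independent draws from the posterior of the sign, and let $x=n\epsilon^2$. The conditional chi-square divergence between $\delta$ and 0 is

$$\chi^2=\mathbb E[(1+ss'\epsilon^2)^k\mid\mathcal D]-1\le\bar s^2\sinh x+\cosh x-1.$$

Note that $x\le n\pi^2\le nd$. If $x\le1$, then (10) and $|\bar s|\le1$ give $\mathbb E\chi^2\le2x\,\mathbb E\bar s^2+x^2\le17x\min(1,nd)$. If $x>1$, then $nd>1$ and $\log(1+\chi^2)\le x$.

The Kullback–Leibler divergence of a group is at most $\mathbb E\log(1+\chi^2)$. Summing over groups yields

$$\operatorname{KL}(P_\delta\,\|\,P_0)\le68\,\delta^2\mathcal I/\gamma^4.$$

Take $\delta=(\gamma^2/12)\min(1,\mathcal I^{-1/2})$. By Pinsker's inequality, the total variation distance is at most $1/2$. The sets $\mathcal T$ are $\{\beta\}$ under $P_0$ and $\{\beta+\delta\}$ under $P_\delta$. Any estimator therefore errs by at least $\delta/2$ with probability at least $1/4$ under one of the two mixtures. Hence $\mathcal R\ge\delta^2/16$. ∎

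### B.3 Proof of Theorem 2

Use $\mu_t$ and $P_0$ from Appendix B.2, and let $\bar B=B/(1-\pi)$. Independently with probability $\pi^2$, replace the arm laws of a group by $\bar B\pm\frac\gamma2(\mu_1-\mu_0)$. Call the resulting law of the data $P_1$. A replaced group has switcher share $\gamma$ and a LATE of at least $\beta+\gamma$.

For $\pi\le1/4$, both new laws are at most $2B$. The likelihood ratio of a replaced group relative to an original group is thus at most $2^{n_g}$. Each group contributes a chi-square divergence of at most $2^{n_g}\pi^4$, so $P_1$ and $P_0$ merge in total variation.

Under $P_1$, there are $G\pi^2\{1+o_p(1)\}$ replaced groups. Their total Angrist–Imbens weight is of order $G\pi^2$, as is that of all other groups together. Hence $\beta(T)\ge\beta+c$ with probability tending to one.

The interval therefore contains a point at or above $\beta+c$ with probability at least $1-\alpha-o(1)$ under $P_1$, and so also under $P_0$. Under $P_0$, it also contains $\beta$ with probability at least $1-\alpha-o(1)$. ∎

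## Appendix C: Proofs for the feasible procedure

### C.1 Proof of Theorem 3

Condition on the pilot. The function $\hat h$ is aligned, and $\hat h(y,1)-\hat h(y',0)\ge G^{-1/3}$. Every group with $\pi_g\ne0$ therefore has a positive weight. Moreover,

$$\operatorname{Var}_{F_{q,g}}(\hat h)\ge\operatorname{Var}_{F_{q,g}}(\mathbb E[\hat h\mid T])\ge\gamma G^{-2/3}.$$

For $b\in[-1,1]$, the variables $S_g=U_g(\hat h,Y-bT)$ with $g>G_0$ are independent and bounded by a constant. Lemma 2 gives $V:=\sum_g\operatorname{Var}(S_g)\ge cG^{1/3}$. By the Berry–Esseen inequality, $\sum_g(S_g-\mathbb ES_g)/\sqrt V$ is asymptotically standard normal.

Let $V'=\sum_g\mathbb ES_g^2\ge V$. Since $\operatorname{Var}(\sum_gS_g^2)\le CV'$, we have $\sum_gS_g^2/V'\to_p1$. Both limits are uniform in the population, the pilot and $b$.

Finally, $\sum_g\mathbb ES_g=\sum_gw_g(\tau_g-b)$. This is zero at $b=\beta(\hat h)$, which gives (i). It is nonpositive under the hypothesis in (ii). ∎

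### C.2 Proof of Theorem 4

Write $\hat R_j=\hat a_j/(\hat b_j+\eta_j)$. The expectations of $\hat a_j$ and $\hat b_j$ are $a_j=\mathbb E[N_g\Delta_g(h_j)^2]$ and $b_j=\mathbb E[n_g]\|h_j\|^2$. Let $R_j=a_j/(b_j+\eta_j)$. The Cauchy–Schwarz inequality gives, for every $f$,

$$\Delta_g(f)^2\le2d_gH_g(f^2)\le4K^2d\|f\|^2.\tag{11}$$

**Lemma 3.** *Under Assumption 5 and (8), $R_{\hat\jmath}\ge\{1-o_p(1)\}R_j$. Moreover, $\|h_{\hat\jmath}\|^2\ge cG^{-1/2}$ with probability tending to one.*

*Proof.* For any index $k$, the summands of $\hat a_k$ and $\hat b_k$ are i.i.d. and bounded. Since $A_g$ has a zero diagonal and $F_{q,g}\le KF$, their second moments are at most $Cb_k^2$ and $Cb_k$, respectively.

Fix $x\ge1$ and let $x_k=x+2\log k\le2x\eta_k\sqrt{G_0}$. By Bernstein's inequality and a union bound, the following hold for all $k$ with probability at least $1-Ce^{-x}$:

$$|\hat a_k-a_k|\le C\Big(b_k\sqrt{\frac{x_k}{G_0}}+\frac{x_k}{G_0}\Big)\le(b_k+\eta_k)(\eta_k+C_xG_0^{-1/2}),$$

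$$|\hat b_k-b_k|\le C\Big(\sqrt{\frac{b_kx_k}{G_0}}+\frac{x_k}{G_0}\Big)\le C_xG_0^{-1/4}(b_k+\eta_k).$$

Condition (8) implies $G_0\to\infty$, $R_j\ge cd$, and $G_0^{-1/2}\le\eta_j=o(R_j)$. On the event above, it follows that

$$\{1-o(1)\}R_j\le\hat R_j-2\eta_j\le\hat R_{\hat\jmath}-2\eta_{\hat\jmath}\le\{1+o(1)\}(R_{\hat\jmath}+C_xG_0^{-1/2}).$$

As $x$ is arbitrary, the first claim follows. By (11), $R_{\hat\jmath}\le Cd\|h_{\hat\jmath}\|^2/\eta_{\hat\jmath}$. Together with $\eta_{\hat\jmath}\ge G^{-1/2}$, this gives the second claim. ∎

Condition on a pilot with $R_{\hat\jmath}\ge cd$ and $\|h_{\hat\jmath}\|^2\ge cG^{-1/2}$. Then $\|\hat h-h_{\hat\jmath}\|\le G^{-1/3}=o(\|h_{\hat\jmath}\|)$. For $g>G_0$, the variables $|\Delta_g(h_{\hat\jmath})|/(\sqrt d\|h_{\hat\jmath}\|)$ are i.i.d., and bounded by (11). Their second moment is bounded away from zero, and hence so is their mean.

Alignment gives $|\Delta_g(\hat h)|\ge|\Delta_g(h_{\hat\jmath})|$, and $N_g\ge1$. With probability tending to one, therefore,

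$$\sum_{g>G_0}w_g\ge cG\pi\sqrt d\,\|\hat h\|.$$

Now condition on the arm sizes and laws as well. For $u=T$ and $u=Y-\beta(\hat h)T$, the variance of $\sum_{g>G_0}U_g(\hat h,u)$ is at most $CG\|\hat h\|^2$. Chebyshev's inequality, applied to numerator and denominator as in Appendix B.2, completes the proof. ∎

### C.3 Proof of Theorem 5

Write $\ell_i=\ell(O_i)$ and $v_i=v(O_i)$, and note that $F(\ell)=F(v)=F(\ell v)=0$ and $F(\ell T)=1$. After integrating out $(p_1,p_0)$, the groups are i.i.d. Their density with respect to $F^{\otimes n}$ is

$$L_0=\mathbb E_p\prod_i(1+p_{Q_i}\ell_i)\ge4^{-n}.$$

The linear terms in the expansion of this product vanish. For any fixed $i$, each remaining nonconstant term contains a factor with index $k\ne i$, so $|L_0-1|\le C\pi\sum_{k\ne i}|\ell_k|$. Since $F(|\ell|)=2$,

$$\int f(O_i)^2\big(|L_0-1|+|L_0^{-1}-1|\big)\,dF^{\otimes n}\le C\pi\|f\|^2.\tag{12}$$

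This bound is what allows $J$ to diverge.

**Part (i).** Assumption 5 and (8) hold with $d=\pi^2J$. For every $k$, we have $R_k=N\pi^2F(h_k\ell)^2/(n\|h_k\|^2+\eta_k)$, and $F(h_k\ell)\ge0$ by alignment. Lemma 3 thus shows that $f=\hat h/\|\hat h\|$ satisfies $\|f-\ell/\sqrt J\|\to_p0$, and that $\sup|f|\le CG^{1/4}$ with probability tending to one. The pilot is independent of the other groups, so we may treat $f$ as a deterministic sequence with these properties.

Let $\tilde f=f-F(f)$. The score $S_g=U_g(f,Y-\beta T)=U_g(\tilde f,v)$ has mean zero and satisfies $S_g^2\le C\sum_i\tilde f(O_i)^2$. By (12),

$$\mathbb ES_g^2=\operatorname{tr}(A^2)\{\|\tilde f\|^2\sigma^2+F(\tilde fv)^2\}+O(\pi)=\operatorname{tr}(A^2)\sigma^2+o(1).$$

Because $|S_g|\le CG^{1/4}$, Lindeberg's theorem applies to $S_g$, and the law of large numbers applies to $S_g^2$.

The variables $D_g=U_g(f,T)$ have mean $N\pi^2\sqrt J\{1+o(1)\}$ and bounded second moments. Since $G\pi^4J\to\infty$, we obtain $\sum_{g>G_0}D_g=GN\pi^2\sqrt J\{1+o_p(1)\}$. Both claims follow from

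$$\hat\beta(\hat h)-\beta=\frac{\sum_{g>G_0}S_g}{\sum_{g>G_0}D_g},\qquad U_g(f,Y-b_GT)=S_g+\frac{r}{\sqrt{I^*}}D_g.$$

**Part (ii).** *Step 1: a least favorable distribution.* Let $\Gamma=NA/\operatorname{tr}(A^2)$, so that $\sum_{i,j}\Gamma_{ij}^2=\kappa$. Write $\Gamma^{qq'}$ for its off-diagonal entry between arms $q$ and $q'$. By (9), $\Gamma^{11}-2\Gamma^{10}+\Gamma^{00}=1$. Set $e=\Gamma^{00}-\Gamma^{10}\in(0,1)$ and $\omega=e^2-\Gamma^{00}$. Then

$$\Gamma^{qq'}=(q-e)(q'-e)-\omega.$$

With $\rho=\min(e,1-e)$ and independent fair signs $s,s'$, define

$$p_q=\pi\{s(q-e)+\rho s'\},\qquad\tilde p_q=\pi\{s(q-e)-\omega s'/\rho\}.$$

The pair $(p_1,p_0)$ satisfies Assumption 6. Moreover, $\tilde p_1-\tilde p_0=p_1-p_0=s\pi$ and $\mathbb E[p_q\tilde p_{q'}]=\pi^2\Gamma^{qq'}$.

*Step 2: populations under the null.* Give arm $q$ the density $1+p_q\ell+\delta\tilde p_qv$ with respect to $F$. The arm densities differ by $s\pi(\ell+\delta v)$. Since $|\ell|\ge\gamma$ and $v$ is bounded, these are probability laws satisfying (1) for small $|\delta|$. They are within $O(\pi)$ of $F$ in total variation, so Assumption 4 holds for large $G$. Their LATE is

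$$\beta+\frac{\delta\sigma^2}{1+\delta F(vT)}.$$

This equals $b_G$ for some $\delta=-\{1+o(1)\}r/(\sigma^2\sqrt{I^*})$. Let $L_\delta$ be the density of a group after integrating out $(s,s')$. The product of these densities is a mixture of null populations, so the test rejects under it with probability at most $\alpha+o(1)$.

*Step 3: the likelihood ratio.* Expanding the products gives

$$L_\delta-L_0=\delta\pi^2\sum_{i\ne j}\Gamma_{ij}\ell_iv_j+\mathrm{Rem}.$$

Each term in the remainder is a product over distinct individuals. It contains either at least two factors $\delta\tilde pv$, or one such factor and at least two factors $p\ell$. Since $\pi^2J\to0$, the norm of the remainder in $L^2(F^{\otimes n})$ is

$$O(\delta^2\pi^2+|\delta|\pi^3J)=o(|\delta|\pi^2\sqrt J).$$

The sum in the leading term has squared norm $\kappa J\sigma^2$, and its square is at most $C\sum_i\ell_i^2$. Let $Z_g=L_\delta/L_0-1$. By (12) and the lower bound on $L_0$,

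$$G\,\mathbb E_0Z_g^2=G\int\frac{(L_\delta-L_0)^2}{L_0}\,dF^{\otimes n}=G\delta^2\pi^4\kappa J\sigma^2\{1+o(1)\}\to r^2.$$

In addition, $\mathbb E_0Z_g=0$ and $\sup|Z_g|\le C|\delta|\pi\to0$. Lindeberg's theorem and a Taylor expansion give $\sum_g\log(1+Z_g)\to_dN(-r^2/2,r^2)$ under $L_0$. The Neyman–Pearson lemma and Le Cam's third lemma then bound the limiting power by $\Phi(r-z_{1-\alpha})$. ∎
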